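\documentclass[letterpaper,10pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{times}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cP}{\mathcal{P}}

\title{\LARGE\bf A Short Proof of the Linear Convergence of Natural Policy Gradient}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Natural Policy Gradient solves a finite discounted Markov Decision Process by running multiplicative weights in every state. Khodadadian, Jhunjhunwala, Varma and Maguluri showed that, with a constant step size $\eta$, its error decays geometrically at every rate below $\eta\Delta$, where $\Delta$ is the optimal advantage gap. The proofs of this rate that we know of all take a separate global convergence theorem as input. We give a direct proof, less than a page long, from the Bellman equations and the inequality $e^x\geq 1+x$. It yields the rate $\eta\Delta$ itself at every iteration, with an explicit constant and a matching lower bound. We also show that one term in the threshold of the original theorem lacks a factor $1/(1-\gamma)$, without which the statement can fail. Our bound implies the corrected theorem in full, and the theorem as printed whenever $\eta\geq\gamma\log|\cA|$.
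\end{abstract}

\section{Introduction}
A Markov Decision Process (MDP) describes an agent whose actions determine both its present reward and the law of its next state. Policy iteration (PI) solves an MDP by evaluating the current policy and switching to the actions that look best \cite{puterman}. Natural Policy Gradient (NPG) \cite{kakade} makes the switch gradually: it multiplies the probability of each action by an exponential of that action's value and then normalizes.

For NPG with a constant step size $\eta$, the main theorem of Khodadadian, Jhunjhunwala, Varma and Maguluri \cite[Theorem 3.1]{kjvm} states that, for every $\lambda>1$ and $K\geq0$,
\begin{equation}\label{eq:original}
V^\star(\rho)-V^{\pi_K}(\rho)\leq\frac{1}{(1-\gamma)^2}\,e^{-(K-\kappa)(1-1/\lambda)\eta\Delta}.
\end{equation}
Here $\gamma$ is the discount factor, $\Delta$ is the optimal advantage gap, and $\kappa$ is an explicit threshold recalled in Section \ref{sec:threshold}. The proof has two phases. The $\mathcal{O}(1/k)$ theorem of \cite{akLM} brings the iterates near the optimum by time $\kappa$, and from then on each suboptimal action loses a fixed fraction of its probability per step. Most of the work lies inside the quoted theorem. This suggests a question: \textit{Can the geometric rate be read directly from the update rule?}

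\medskip
\noindent\textbf{Main Contributions:}
\begin{itemize}
\item We show that it can. Multiplying the updates gives a formula for $\pi_K(a|s)$, which we use twice. At an optimal action, the fact that a probability is at most one bounds the normalizing term. At a suboptimal action, that bound gives geometric decay. The proof needs no prior convergence result, burn-in phase, performance difference lemma, visitation distribution or Kullback--Leibler potential.
\item The resulting bound is stronger than \eqref{eq:original}, since it has no factor $1-1/\lambda$. The same formula gives a lower bound with the same rate for every MDP that has a suboptimal action.
\item We correct the threshold. With $\kappa$ as printed in \cite{kjvm}, inequality \eqref{eq:original} is false in general, because of a mismatch between two step size conventions. We prove it for all parameters with the corrected threshold. We also determine exactly for which $(\gamma,\eta,\lambda)$ the printed threshold is valid for all MDPs.
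\end{itemize}

\subsection{Related Work}
Agarwal, Kakade, Lee and Mahajan \cite[Theorem 5.3]{akLM} proved the $\mathcal{O}(1/k)$ rate, building on the regret analysis of \cite{ekm}. They apply the performance difference lemma twice and telescope a Kullback--Leibler divergence weighted by the visitation distribution of an optimal policy. Xiao \cite{xiao} extended this result to policy mirror descent.

Several papers refine \eqref{eq:original}. Liu, Li and Wei \cite{llw} prove a matching local lower bound, as well as global linear convergence with an implicit rate. Li, Liu and Wei \cite{phi} obtain the exact asymptotic rate after proving that the policies converge. M\"uller and Cayci \cite[Theorem 4.9]{mc} start from the sublinear estimate and obtain upper and lower bounds for all iterations that match up to polynomial factors. Li and Wei \cite{lw} treat general mirror maps. They pass from the $\mathcal{O}(1/k)$ rate to a local rate, and from there to summability of the errors. Thus the exponent $\eta\Delta$ is known, and our main contribution is the shorter route to it.

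Our ingredients also have precedents. Tracking the probabilities of suboptimal actions is the idea of \cite{kjvm}. Lemma \ref{lem:interlace} is the improvement lemma \cite[Lemma 5.2]{akLM}, which we reprove by the classical argument for PI. Our estimate \eqref{eq:M} is a statewise counterpart of the bound on summed errors inside the proof of \cite[Theorem 5.3]{akLM}. We obtain it by comparing the total weight with the weight of one good action, as in the analysis of Hedge \cite{fs}. Maximum-norm arguments for accumulated action values appear in dynamic policy programming \cite{dpp} and in the work of Nanda and Chen \cite{nc}, whose geometric rate for NPG uses growing step sizes. For average-reward MDPs, Arda and Eryilmaz \cite[Appendix B.7]{ae} note that a cumulative bound gives an instance-dependent linear rate with constant step sizes.

Section \ref{sec:setup} fixes the notation. Section \ref{sec:results} states the results and derives the theorem from two lemmas, which are proved in Appendices \ref{app:interlace} and \ref{app:decay}. Section \ref{sec:example} gives the counterexample, and Section \ref{sec:conclusion} concludes.

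\section{Natural Policy Gradient for MDPs}\label{sec:setup}
Fix an MDP with finite state set $\cS$, finite action set $\cA$, transition probabilities $\cP(s'|s,a)$, mean rewards $r(s,a)\in[0,1]$ and discount factor $\gamma\in(0,1)$. For a policy $\pi$, let $V^\pi(s)$ be the expected discounted reward from state $s$, and let $Q^\pi(s,a)$ be the same quantity when the first action is $a$. For a distribution $\rho$ on $\cS$, put $V^\pi(\rho)=\sum_s\rho(s)V^\pi(s)$.

We use only the following textbook facts \cite[Chapter 6]{puterman}. Every policy satisfies the Bellman equations
\begin{equation}\label{eq:bellman}
V^\pi(s)=\sum_a\pi(a|s)Q^\pi(s,a),\qquad
Q^\pi(s,a)=r(s,a)+\gamma\sum_{s'}\cP(s'|s,a)V^\pi(s').
\end{equation}
Some policy $\pi^\star$ is optimal from all states at once, and its value functions satisfy
\begin{equation}\label{eq:optimal}
0\leq V^\pi(s)\leq V^\star(s)=\max_aQ^\star(s,a)\leq\frac1{1-\gamma}\qquad\text{for all }\pi,s.
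\end{equation}
It follows from \eqref{eq:bellman} that $0\leq Q^\pi\leq Q^\star$ as well.

NPG with step size $\eta>0$ starts from the uniform policy $\pi_0(a|s)=1/|\cA|$. Writing $V_k=V^{\pi_k}$ and $Q_k=Q^{\pi_k}$, its update is
\begin{equation}\label{eq:update}
\pi_{k+1}(a|s)=\pi_k(a|s)\,e^{\eta(Q_k(s,a)-Z_k(s))},\qquad
Z_k(s)=\frac1\eta\log\sum_a\pi_k(a|s)e^{\eta Q_k(s,a)}.
\end{equation}
This is Algorithm 1 of \cite{kjvm}, with the normalizer moved into the exponent.

\subsection{Relation to Policy Iteration}
The number $Z_k(s)$ is a soft maximum of $Q_k(s,\cdot)$. In PI the true maximum lies between two consecutive values: $V_k(s)\leq\max_aQ_k(s,a)\leq V_{k+1}(s)$. Lemma \ref{lem:interlace} below says that NPG keeps this property at every step size.

\section{Theoretical Results}\label{sec:results}
Let $A^\star(s,a)=Q^\star(s,a)-V^\star(s)$ be the optimal advantage function. It takes values in $[-\frac1{1-\gamma},0]$. We call $a$ \emph{optimal} at $s$ if $A^\star(s,a)=0$, and \emph{suboptimal} otherwise. By \eqref{eq:optimal}, every state has an optimal action. We need one preliminary lemma, proved in Appendix \ref{app:interlace}.

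\begin{lemma}\label{lem:interlace}
For all $k\geq0$ and all $s$, we have $V_k(s)\leq Z_k(s)\leq V_{k+1}(s)$.
\end{lemma}

\subsection{Geometric convergence with constant step size}
If no action is suboptimal, then every policy is optimal and the error is zero. We exclude this case from now on.

\begin{definition}
The optimal advantage gap is $\Delta=\min\{-A^\star(s,a):A^\star(s,a)<0\}$.
\end{definition}

\begin{theorem}\label{thm:main}
Run NPG with any constant step size $\eta>0$, and let
\[
C=\frac{\log|\cA|}{(1-\gamma)\eta}+\frac{\gamma}{(1-\gamma)^2}.
\]
For every distribution $\rho$ and every $K\geq0$,
\begin{equation}\label{eq:main}
V^\star(\rho)-V^{\pi_K}(\rho)\leq\frac1{(1-\gamma)^2}\,e^{-\eta(K\Delta-C)}.
\end{equation}
In particular, \eqref{eq:original} holds for all $K\geq0$, all $\lambda>1$ and all $\kappa\geq C/\Delta$.
\end{theorem}

If the update used $Q^\star$ in place of $Q_k$, the probability of action $a$ after $K$ steps would be proportional to $e^{\eta KA^\star(s,a)}$. The next lemma says that using $Q_k$ costs only a constant factor over the whole run. The reason is discounting: the accumulated error is at most a constant plus $\gamma$ times itself.

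\begin{lemma}\label{lem:decay}
For all $K\geq0$ and all $s,a$, we have $\displaystyle\pi_K(a|s)\leq\frac1{|\cA|}\,e^{\eta(KA^\star(s,a)+C)}$.
\end{lemma}

Appendix \ref{app:decay} proves this lemma. The theorem follows from it in one Bellman step.

\begin{proof}[Proof of Theorem \ref{thm:main}]
Let $\varepsilon=\max_s(V^\star(s)-V_K(s))$. By \eqref{eq:bellman},
\begin{equation}\label{eq:split}
V^\star(s)-V_K(s)=\sum_a\pi_K(a|s)\bigl(-A^\star(s,a)\bigr)+\sum_a\pi_K(a|s)\bigl(Q^\star(s,a)-Q_K(s,a)\bigr).
\end{equation}
Only suboptimal actions contribute to the first sum, and by Lemma \ref{lem:decay} their total probability is at most $e^{-\eta(K\Delta-C)}$. The second sum is at most $\gamma\varepsilon$ by \eqref{eq:bellman}. Hence $\varepsilon\leq\frac1{1-\gamma}e^{-\eta(K\Delta-C)}+\gamma\varepsilon$, which gives \eqref{eq:main}.

Now let $\kappa\geq C/\Delta$. If $K\geq\kappa$, then $K\Delta-C\geq(K-\kappa)(1-1/\lambda)\Delta$, so \eqref{eq:main} implies \eqref{eq:original}. If $K<\kappa$, the right side of \eqref{eq:original} exceeds $1/(1-\gamma)$, and \eqref{eq:optimal} suffices.
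\end{proof}

The proof of Lemma \ref{lem:decay} also gives a bound in the other direction, as shown in Appendix \ref{app:tight}.

\begin{proposition}\label{prop:lower}
For all $K\geq0$ and all $s,a$, we have $\pi_K(a|s)\geq e^{\eta(KA^\star(s,a)-C)}$. Consequently,
\[
\max_s\bigl(V^\star(s)-V^{\pi_K}(s)\bigr)\geq\Delta\,e^{-\eta(K\Delta+C)}.
\]
\end{proposition}

So the largest error over states stays within explicit constant factors of $e^{-\eta\Delta K}$ for all $K$.

\subsection{The threshold in the original theorem}\label{sec:threshold}
The threshold printed in \cite[Theorem 3.1]{kjvm} and its corrected form are, respectively,
\[
\kappa_0=\frac\lambda\Delta\left[\frac{\log|\cA|}{\eta}+\frac1{(1-\gamma)^2}\right],\qquad
\kappa_1=\frac\lambda\Delta\left[\frac{\log|\cA|}{(1-\gamma)\eta}+\frac1{(1-\gamma)^2}\right].
\]
The bracket in $\kappa_0$ is quoted from \cite[Theorem 5.3]{akLM}, where the exponent of the update carries $\eta/(1-\gamma)$ in place of $\eta$. For the update \eqref{eq:update}, that theorem gives the bracket in $\kappa_1$; compare \cite[Lemma 2.4]{lw}. Thus $\kappa_1$ is the threshold that the argument of \cite{kjvm} calls for.

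Since $\kappa_1\geq C/\Delta$, Theorem \ref{thm:main} contains the corrected theorem for all parameters. It also gives \eqref{eq:original} exactly as printed whenever $\kappa_0\geq C/\Delta$. This covers the following two cases.
\begin{enumerate}
\item Any $\lambda>1$ and $\eta\geq\gamma\log|\cA|$. Indeed, the bracket in $\kappa_0$ equals $C+\frac1{1-\gamma}\bigl(1-\frac{\gamma\log|\cA|}{\eta}\bigr)$. This includes the step size $\eta=\log|\cA|$ used in the experiments of \cite{kjvm}.
\item Any $\eta>0$ and $\lambda\geq1/(1-\gamma)$, by comparing $\kappa_0\Delta$ and $C$ term by term.
\end{enumerate}
The printed statement cannot be proved for all parameters, because the coefficient of $\log|\cA|$ in $C$ is the best possible.

\begin{proposition}\label{prop:false}
Fix $\gamma\in(0,1)$, $\eta>0$, $\lambda>1$, $b\geq0$ and $0\leq c<1/(1-\gamma)$. There are a three-state MDP, a distribution $\rho$ and an integer $K$ for which \eqref{eq:original} fails with $\kappa=\frac1\Delta\bigl[\frac{c\log|\cA|}{\eta}+b\bigr]$.
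\end{proposition}

The proof is in Appendix \ref{app:tight}. The choice $c=\lambda$, $b=\lambda/(1-\gamma)^2$ gives $\kappa=\kappa_0$. Hence, for given $(\gamma,\eta,\lambda)$, the printed statement holds for all MDPs if and only if $\lambda\geq1/(1-\gamma)$. The asymptotic rate claimed in \cite{kjvm} is unaffected.

\section{A Numerical Example}\label{sec:example}
Consider three states $x,y,z$ and actions $1,\dots,n$, where $n\geq2$. The states $y$ and $z$ are absorbing. From $x$, action $1$ leads to $y$ and every other action leads to $z$. At $x$ and $y$, action $1$ earns $1$ and the others earn $0$. At $z$, every action earns $1$. Then $V^\star\equiv1/(1-\gamma)$ and $\Delta=1$. Let $\rho$ be concentrated at $x$.

Action $1$ is the only optimal action at $x$, but it is undervalued until the policy at $y$ has been learned. Appendix \ref{app:tight} shows that, with $t=\eta K$,
\begin{equation}\label{eq:odds}
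\frac{1-\pi_K(1|x)}{\pi_K(1|x)}\geq(n-1)e^{-t}\left(\frac{n}{1+(n-1)e^{-t}}\right)^{\gamma/(1-\gamma)}.
\end{equation}
By \eqref{eq:split}, the error at $x$ is at least $1-\pi_K(1|x)$. It is therefore at least $1/2$ whenever the right side of \eqref{eq:odds} is at least $1$.

Take $n=2$, $\gamma=0.99$, $\eta=10^{-4}$ and $K=6\cdot10^5$, so that $t=60$. The logarithm of the right side of \eqref{eq:odds} is at least $-60+99(\log2-e^{-60})>8$, so the error is at least $1/2$. With $\lambda=2$ and $\kappa=\kappa_0$, however, \eqref{eq:original} would bound it by $2\cdot10^4e^{-29}<10^{-8}$. The example is consistent with \eqref{eq:main}, since $\eta C>70$.

\section{Conclusion and Future Work}\label{sec:conclusion}
The geometric convergence of NPG follows from policy improvement and the product formula for $\pi_K$. Bounding the accumulated error, instead of waiting for the current error to become small, removes both the burn-in phase and the loss in the rate. The proof relies on exact action values in Lemma \ref{lem:interlace}. It would be useful to know how much of it survives when they are estimated from samples.

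\appendix
\section{The Improvement Lemma}\label{app:interlace}
\begin{proof}[Proof of Lemma \ref{lem:interlace}]
Both $\pi_{k+1}(\cdot|s)$ and $\pi_k(\cdot|s)$ sum to one, so \eqref{eq:update} gives
\[
\sum_a\pi_k(a|s)\,e^{\eta(Q_k(s,a)-Z_k(s))}=1=\sum_a\pi_{k+1}(a|s)\,e^{\eta(Z_k(s)-Q_k(s,a))}.
\]
Applying $e^x\geq1+x$ in each sum yields $V_k(s)\leq Z_k(s)\leq\sum_a\pi_{k+1}(a|s)Q_k(s,a)$. Let $m=\min_s(V_{k+1}(s)-Z_k(s))$. At a state $s$ attaining this minimum, these two inequalities and \eqref{eq:bellman} give
\[
m\geq\sum_a\pi_{k+1}(a|s)\bigl(Q_{k+1}(s,a)-Q_k(s,a)\bigr)\geq\gamma\min_{s'}\bigl(V_{k+1}(s')-V_k(s')\bigr)\geq\gamma m.
\]
Hence $m\geq0$.
\end{proof}

\section{Details of the proof of Theorem \ref{thm:main}}\label{app:decay}
\begin{proof}[Proof of Lemma \ref{lem:decay}]
Fix $K$, and put
\[
G(s)=\sum_{k=0}^{K-1}\bigl(V^\star(s)-Z_k(s)\bigr),\qquad
E(s,a)=\sum_{k=0}^{K-1}\bigl(Q^\star(s,a)-Q_k(s,a)\bigr),\qquad M=\max_sG(s).
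\]
Multiplying the first $K$ updates \eqref{eq:update} gives
\begin{equation}\label{eq:product}
\pi_K(a|s)=\frac1{|\cA|}\,e^{\eta\left(KA^\star(s,a)+G(s)-E(s,a)\right)}.
\end{equation}
Since $E\geq0$, it is enough to show that $M\leq C$.

By Lemma \ref{lem:interlace}, $V^\star-V_k\leq(V^\star-Z_k)+(V_{k+1}-V_k)$. Summing over $k$, we get $\sum_{k=0}^{K-1}(V^\star-V_k)\leq G+V_K-V_0\leq M+\frac1{1-\gamma}$ at every state. So \eqref{eq:bellman} gives
\begin{equation}\label{eq:E}
E(s,a)\leq\gamma\Bigl(M+\frac1{1-\gamma}\Bigr)\qquad\text{for all }s,a.
\end{equation}
Choose $s$ with $G(s)=M$ and an action $a$ that is optimal at $s$. Then $A^\star(s,a)=0$ and $\pi_K(a|s)\leq1$, so \eqref{eq:product} and \eqref{eq:E} imply
\begin{equation}\label{eq:M}
M\leq\frac{\log|\cA|}{\eta}+\gamma\Bigl(M+\frac1{1-\gamma}\Bigr).
\end{equation}
This rearranges to $M\leq C$.
\end{proof}

\section{Tightness of the rate and of the threshold}\label{app:tight}
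The proof of Theorem \ref{thm:main} does not use this appendix.

\begin{proof}[Proof of Proposition \ref{prop:lower}]
We have $G\geq0$, because $Z_k\leq V_{k+1}\leq V^\star$. By \eqref{eq:E} and $M\leq C$,
\[
E(s,a)\leq\gamma\Bigl(C+\frac1{1-\gamma}\Bigr)=C-\frac{\log|\cA|}{\eta}.
\]
Substituting both bounds into \eqref{eq:product} proves the first claim. For the second, choose $(s,a)$ with $A^\star(s,a)=-\Delta$. All terms in \eqref{eq:split} are nonnegative, so $V^\star(s)-V_K(s)\geq\Delta\,\pi_K(a|s)$.
\end{proof}

\begin{proof}[Proof of inequality \eqref{eq:odds}]
For $a\neq1$, we have $Q_k(y,a)-Q_k(y,1)=-1$ at every iteration. Therefore
\[
1-\pi_k(1|y)=p(\eta k),\qquad\text{where }p(u)=\frac{(n-1)e^{-u}}{1+(n-1)e^{-u}}.
\]
It follows that $V_k(y)=\frac{1-p(\eta k)}{1-\gamma}$, while $V_k(z)=\frac1{1-\gamma}$. Hence $Q_k(x,a)-Q_k(x,1)=-1+\frac\gamma{1-\gamma}p(\eta k)$ for $a\neq1$, and \eqref{eq:update} gives
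\[
\frac{1-\pi_K(1|x)}{\pi_K(1|x)}=(n-1)\exp\Bigl(-t+\frac\gamma{1-\gamma}\,\eta\sum_{k=0}^{K-1}p(\eta k)\Bigr).
\]
Since $p$ is decreasing,
\[
\eta\sum_{k=0}^{K-1}p(\eta k)\geq\int_0^tp(u)\,du=\log\frac{n}{1+(n-1)e^{-t}},
\]
and \eqref{eq:odds} follows.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:false}]
Use the MDP and the distribution $\rho$ of Section \ref{sec:example}. Choose $\theta$ with $\max\{1,c\}<\theta<1/(1-\gamma)$, and let $K=\lceil\theta\log(n)/\eta\rceil$. Then $\theta\log n\leq t<\theta\log n+\eta$, and in particular $(n-1)e^{-t}\leq1$. The right side of \eqref{eq:odds} is therefore at least
\[
e^{-\eta}(n-1)\,n^{-\theta}\,(n/2)^{\gamma/(1-\gamma)}.
\]
This tends to infinity with $n$, because $1+\frac\gamma{1-\gamma}=\frac1{1-\gamma}>\theta$. So the left side of \eqref{eq:original} is at least $1/2$ for all large $n$. On the other hand, $\eta(K-\kappa)\geq(\theta-c)\log n-\eta b$ tends to infinity, so the right side of \eqref{eq:original} tends to zero.
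\end{proof}

\end{document}
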